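\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Decentralized Secure Computation of Arbitrary Functions with Unrestricted Keys: The Worst-Case Broadcast Rate to Within $2/(K+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized secure aggregation, $K$ honest-but-curious users with keys from a dealer compute the sum of their $L$-bit inputs over broadcast channels. One broadcast bit per input bit is optimal for every collusion threshold $T\le K-3$. We ask how much of this efficiency survives when the sum is replaced by an arbitrary function with an $NL$-bit output. We keep zero error and perfect security, allow several rounds and keys of any size, and let $L\to\infty$. We show that every such function can be computed at the per-user rate
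$1+\sum_{d=1}^{\min\{N,K-1\}}1/\max\{d,K-T-1\}$,
which is below $2+\ln K$ however long the output is. The standard truth-table scheme has rate linear in $K$ for long outputs at $T=K-3$. Like that scheme, ours uses exponentially long keys. Explicit functions show that our rate is exactly optimal in the worst case when $N\le K-T-2$, and optimal to within an additive $2/(K+1)$ for all $N$. In particular, leaving one secretly chosen user out of the sum already raises the optimal rate from $1$ to $1+1/(K-T-1)$.
\end{abstract}

\section{Introduction}
Secure aggregation lets the participants in federated learning combine their model updates without disclosing them~\cite{bonawitz}. Zhao and Sun~\cite{zhaosun} found its information-theoretic limits in the presence of a server. Zhang \emph{et al.}~\cite{dsa} removed the server and introduced \emph{decentralized secure aggregation} (DSA). There, each of $K$ users broadcasts one message, and each user must learn the sum of the inputs and nothing else, even with the help of $T\le K-3$ others. The optimal communication, individual key and source key rates are $1$, $1$ and $K-1$. Thus security costs no extra communication, and the value of $T$ is immaterial.

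Later work on DSA treats groupwise keys~\cite{groupwise}, dropouts~\cite{dropouts} and regular graphs~\cite{regular}. Sun~\cite{sun} determined the capacity of interactive summation over private links without a dealer. These results concern sums of uniform inputs. Other aggregates can be far more expensive. For instance, revealing only the multiset of $K$ items from a large alphabet to a server, with one message per user, takes each user a number of bits of the order of the whole output~\cite{chen}.

For arbitrary functions, the closest earlier scheme is the one-time truth table of Ishai \emph{et al.}~\cite{ikmop}. The users publish padded inputs and then open shares of the output, which they look up in a table. Packed secret sharing~\cite{fy} divides the cost of opening by the guaranteed number of honest users; see~\cite{superpack} for its use against a dishonest majority. If the output is $N$ times as long as an input, the two tools together give the rate
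\begin{equation}\label{eq:baseline}
1+\frac{N}{K-T-1}.
\end{equation}
We know of no better general bound in the literature. At $T=K-3$ and $N=K-1$ it equals $(K+1)/2$. Lower bounds are known for three parties with private links~\cite{dpp}, and for point-to-point traffic measured against circuit size, with or without a dealer~\cite{dln}. They do not determine the broadcast rate.

This paper determines the worst-case broadcast rate, with keys of unrestricted size, to within $2/(K+1)$. For $N\le K-T-2$ we prove that \eqref{eq:baseline} is exactly optimal, so the rate of~\cite{dsa} does not extend even to small modifications of the sum. For long outputs and large $T$, \eqref{eq:baseline} is far from optimal: \emph{after sending its input, each user needs only $L/\max\{d,K-T-1\}$ further bits for the $d$-th block of $L$ output bits.} At $T=K-3$, the rate $(K+1)/2$ falls to $\ln K+O(1)$. The main new tool is a short parity round that makes it safe to pack more secrets into a sharing than there are honest users.

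\section{Problem Formulation}
Fix $K\ge3$, $0\le T\le K-3$ and an integer $N\ge1$, and put
\[
h=K-T-1\ge2,\qquad \nu=\min\{N,K-1\}.
\]
User $k\in[K]$ holds an input $W_k\in\{0,1\}^L$. The inputs are independent and uniform.\footnote{Only the converse uses this. The scheme is correct and secure for every input vector.} All users want
\[
F=f(W_1,\dots,W_K)\in\{0,1\}^{NL},
\]
where $f$ is a public function. It need not act symbol by symbol, and it is evaluated once. A dealer draws a finite source key $Z_\Sigma$, independent of $W=(W_1,\dots,W_K)$, and gives User $k$ a function $Z_k$ of it. Write $Z=(Z_1,\dots,Z_K)$ and $U_S=\{W_k,Z_k\}_{k\in S}$. The subscript $-k$ stands for $[K]\setminus\{k\}$, and $\log$ is to base two.

The users broadcast bits $M_1,\dots,M_n$ according to a fixed public schedule. Let $X^s=(M_1,\dots,M_s)$ and $X=X^n$. If slot $s$ belongs to User $k$, then $M_s$ is a function of $(U_k,X^{s-1})$. Each user owns at most $L_X$ slots. Rounds of simultaneous messages, including the single round of~\cite{dsa}, are a special case. We require
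\begin{equation}\label{eq:rec}
\text{[Recovery]}\qquad H(F\mid X,U_k)=0,\quad k\in[K].
\end{equation}

\textbf{Security model.} A \emph{coalition} is a set $C\subset[K]$ with $1\le|C|\le T+1$, that is, a user and at most $T$ colluders. Its complement $A=C^c$ is the \emph{honest set}, so $h\le|A|\le K-1$. All users follow the protocol. For every coalition we require
\begin{equation}\label{eq:sec}
\text{[Security]}\qquad I(X;W_A\mid F,U_C)=0.
\end{equation}
The keys are independent of $W$, and $W$ has full support. Hence \eqref{eq:sec} is equivalent to the following statement.
\begin{itemize}
\item[(S)] The law of $(X,Z_C)$ given $W=w$ depends only on $(w_C,f(w))$.
\end{itemize}

Let $L_X^*(f)$ be the least $L_X$ of a scheme that satisfies \eqref{eq:rec} and \eqref{eq:sec}. The \emph{worst-case communication rate} is
\[
R_N^*=\limsup_{L\to\infty}\ \max_f\ L_X^*(f)/L .
\]
The notation $o(\cdot)$ refers to $L\to\infty$ with $K,T,N$ fixed.

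\section{Main Result}
Define
\begin{align*}
\bar R_N&=1+\sum_{d=1}^{\nu}\frac1{\max\{d,h\}},\\
\delta&=\frac1{\max\{T+2,\,h\}}\le\frac2{K+1}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $K\ge3$, $0\le T\le K-3$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Every $f$ has a scheme with at most $2T+2$ rounds and
\[
L_X\le\bar R_NL+O\big(2^K(K+\log L)\big).
\]
\item[(b)] If $N\le K-T-2$, then
\[
R_N^*=\bar R_N=1+\frac N{K-T-1}.
\]
\item[(c)] For every $N$, $\ \bar R_N-\delta\le R_N^*\le\bar R_N$.
\end{enumerate}
\end{theorem}

We always have $\bar R_N\le2+\ln\frac{K-1}{h}$. For $T=K-3$ and $N\ge K-1$, the theorem reads
\[
\frac12+\sum_{d=1}^{K-2}\frac1d\ \le\ R_N^*\ \le\ \frac12+\sum_{d=1}^{K-1}\frac1d .
\]
Part (a) also covers private outputs. If User $k$ alone is to learn an $L'$-bit value $f_k(W)$, it appends a random $L'$-bit pad to its input, and the padded values form the public output. Each user then sends at most $(2+\ln\frac{K-1}h+o(1))(L+L')$ bits.

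The keys in (a) are exponentially long in $KL$, and we do not determine the optimal key rates. The converse does show that a source key rate linear in $K$, as in~\cite{dsa}, is impossible in general.

\begin{corollary}\label{cor:key}
Let $T=K-3$ and $N=K-1$. There is a sequence of functions, indexed by $L$, for which all schemes with $L_X=O(L)$ satisfy
\[
H(Z_\Sigma)/L\ge(K-1)\big(\ln K-\tfrac12\big)-1-o(1).
\]
\end{corollary}

Section~\ref{sec:scheme} proves (a). Section~\ref{sec:converse} proves the lower bounds, which hold for any number of rounds.

\section{Proposed Scheme}\label{sec:scheme}
We use packed sharing~\cite{fy} in the following form. Let $d\le K$, let $\alpha_1,\dots,\alpha_K$ be distinct elements of a finite field $\FF$ of characteristic two, and put $a_k=(1,\alpha_k,\dots,\alpha_k^{d-1})$. A \emph{$d$-sharing} of $v\in\FF^d$ is a vector $Y\in\FF^K$ that is uniform subject to $\sum_kY_ka_k=v$. Any $d$ of the $a_k$ span $\FF^d$. Therefore
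\begin{equation}\label{eq:hide}
|G|\ge d\ \Longrightarrow\ (Y_k)_{k\notin G}\text{ is uniform for every }v.
\end{equation}
With a suitable field, an $\ell$-bit string has a $d$-sharing whose shares have at most $\ell/d+\log K+1$ bits.

\subsection{Motivating Example}
\begin{example}[$K=4$, $T=1$, $N=3$]
Here $h=2$. In the truth-table scheme, each user first broadcasts its input under a one-time pad. For every possible value of these four messages, the dealer has prepared a $2$-sharing of the corresponding output. Opening the right one costs $3L/2$ bits per user, for a rate of $5/2$. A $3$-sharing would be cheaper. However, two colluders would then know a linear combination of the output symbols in \emph{every} table entry, and the unused entries can betray the honest pads.

Instead, we use the $2$-sharing only for a $2L$-bit hash of $F$. Two users who pool their inputs have at most $2^{2L}$ candidates for $F$, so this hash essentially tells them $F$. The last $L$ hash bits are then no secret from any pair. We open them with a $3$-sharing, and the rate becomes $1+1+1/3=7/3$.

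The unused entries still need care. The new table is also indexed by the $2L$-bit hash value. When that value is false, different pairs decode different outputs, and no single table value is known to all of them. We therefore add a short round of parity checks to the index. The dealer withholds a user's share from each entry whose index contradicts that user's own parity bits. In each entry, a coalition will then either lack too many shares to learn anything, or be able to compute the value itself.\hfill$\lozenge$
\end{example}

\subsection{General Scheme}
\emph{Splitting the output into layers.} Take maps $u_1,\dots,u_\nu$ from $\{0,1\}^{NL}$ to $\{0,1\}^L$. Let $B$ be a nonempty proper subset of $[K]$, and let $j=\min\{|B|,\nu\}$. For fixed $w_{B^c}$, the function $f(\cdot,w_{B^c})$ takes at most $2^{jL}$ values. Sort these values into bins according to $(u_1,\dots,u_j)$.

If the maps are chosen uniformly at random, a given bin has at least $\Lambda=2KL+2$ elements with probability at most $1/\Lambda!<2^{-2KL}$. Over all $B$ and $w_{B^c}$ there are at most $2^K2^{KL}\le 2^{2KL}$ bins. So we can fix maps for which every bin has fewer than $\Lambda$ elements. (Hashing down to a short list is familiar from zero-error source coding~\cite{orlitsky}.)

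Let $\mathrm{pos}_B$ be the lexicographic position of $F$ in its bin for $(B,W_{B^c})$. It has $\lceil\log\Lambda\rceil$ bits and is a function of $(W_{B^c},F)$. The dealer gives each User $k\notin B$ an independent uniform string $\mu_{k,B}$ of the same length. Define
\[
\lambda_k=\big(W_k,(\mu_{k,B})_{B\not\ni k}\big),\qquad
q_B=\mathrm{pos}_B\oplus\bigoplus_{k\notin B}\mu_{k,B}.
\]
The \emph{layers} are the following functions of $\lambda=(\lambda_1,\dots,\lambda_K)$:
\begin{align*}
g_h&=\big(u_1(F),\dots,u_{\min\{h,\nu\}}(F),\,(q_B)_B\big),\\
g_d&=u_d(F),\qquad h<d\le\nu .
\end{align*}
Write $g$ for the list of all layers.

Let $h<d\le\nu$ and $|B|=d-1$. From $g_h,\dots,g_{d-1}$ and $\lambda_{B^c}$ one finds the bin of $F$ and its position, and hence $F$. So there is a map $\psi_B$ such that, for every $\lambda$,
\begin{equation}\label{eq:psi}
g_d(\lambda)=\psi_B\big(g_h(\lambda),\dots,g_{d-1}(\lambda);\,\lambda_{B^c}\big).
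\end{equation}
Extend $\psi_B$ arbitrarily to all arguments of the right lengths.

\emph{Keys.} The dealer gives User $k$ an independent uniform pad $r_k$ of the same length as $\lambda_k$. Given $r=(r_1,\dots,r_K)$, every sharing below is drawn with fresh randomness.

For layer $h$ and each string $x=(x_1,\dots,x_K)$ of the same length as $\lambda$, the dealer draws an $h$-sharing $Y(x)$ of $g_h(x\oplus r)$. User $k$ receives $Y_k(x)$.

Each layer $d$ with $h<d\le\nu$ has its own tables; we omit $d$ from their notation. An \emph{index} is a pair $i=(x,y)$, where $x$ is as above and $y$ is any string of the length of $(g_h,\dots,g_{d-1})$. For $|B|=d-1$ put
\[
v_B(i)=\psi_B\big(y;\,(x_k\oplus r_k)_{k\notin B}\big).
\]
For $E\subset[K]$ with $0\le|E|\le d-1$, let $\phi_E(i)=0$ if $v_B(i)$ is the same for all $B\supseteq E$ of size $d-1$, and let $\phi_E(i)=1$ otherwise. Note that $v_B(i)$ depends on $r$ only through $r_{B^c}$, and $\phi_E(i)$ only through $r_{E^c}$. The dealer builds two tables.

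\emph{(i) Parity table.} For each $i$ and $E$, draw bits $P_{k,E}(i)$, $k\notin E$, uniformly subject to
\[
\bigoplus_{k\notin E}P_{k,E}(i)=\phi_E(i).
\]
User $k$ receives $P_k(i)=(P_{k,E}(i))_{E\not\ni k}$.

\emph{(ii) Share table.} Call a bit array $p=(p_{k,E})$ of the same shape \emph{balanced} if $\bigoplus_{k\notin E}p_{k,E}=0$ for every $E$. For each $i$ and each balanced $p$, let
\[
D=D(i,p)=\{k:\ p_k\ne P_k(i)\}.
\]
If $|D|\le d-1$, then
\[
\phi_D(i)=\bigoplus_{k\notin D}P_{k,D}(i)=\bigoplus_{k\notin D}p_{k,D}=0 .
\]
In this case there is a value $v(i,p)$ such that
\begin{equation}\label{eq:common}
v(i,p)=v_B(i)\quad\text{for all }B\supseteq D,\ |B|=d-1.
\end{equation}
If $|D|\ge d$, put $v(i,p)=0$. Draw a $d$-sharing $Y(i,p)$ of $v(i,p)$. User $k$ receives $Y_k(i,p)$ \emph{if and only if} $k\notin D$.

\emph{Messages.} In round 1, User $k$ broadcasts $x_k^*=\lambda_k\oplus r_k$. In round 2 it broadcasts $Y_k(x^*)$. Then, for $d=h+1,\dots,\nu$, let $y^*$ be the list of layers opened so far and let $i^*=(x^*,y^*)$. User $k$ broadcasts $p_k^*=P_k(i^*)$ in one round and $Y_k(i^*,p^*)$ in the next.

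\subsubsection{Output Recovery}
Round 2 opens $g_h(\lambda)$. Suppose the layers below $d$ have been opened correctly. By \eqref{eq:psi}, $v_B(i^*)=g_d(\lambda)$ for all $B$. So every $\phi_E(i^*)$ is zero and $p^*$ is balanced. Since $D(i^*,p^*)=\emptyset$, all users hold their shares, and by \eqref{eq:common} they open $g_d(\lambda)$. At the end, User $k$ knows $u_1(F),\dots,u_\nu(F)$ and can unmask $\mathrm{pos}_{[K]\setminus\{k\}}$. Together with $W_k$, these determine $F$.

\subsubsection{Performance}
There are at most $K-1-h=T$ layers above $h$, so there are at most $2T+2$ rounds. Round 1 costs each user $L+O(2^K\log\Lambda)$ bits. Round 2 costs $\min\{h,\nu\}L/h+O(2^K\log\Lambda)$ bits. Layer $d>h$ costs $L/d+O(2^K)$ bits. The total is the bound in Theorem~\ref{thm:main}(a).

\subsubsection{Proof of Security}
Fix a coalition $C$ with honest set $A$. First fix $\lambda$ and $r$, and hence $x^*$ and $g(\lambda)$. The tables of different layers are then independent. We show for each layer that the joint law of its broadcasts and of the coalition's table entries depends only on
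\begin{equation}\label{eq:data}
\big(r_C,\ x^*,\ g(\lambda)\big).
\end{equation}

In layer $h$, the entry at $x^*$ is seen in full and is an $h$-sharing of $g_h(\lambda)$. In every other entry the coalition's shares are uniform, by \eqref{eq:hide} and $|A|\ge h$. The entries are independent.

In layer $d>h$, the index $i^*$ is determined by \eqref{eq:data}. Consider the parity table, whose parts for different pairs $(i,E)$ are independent. At $i^*$ the whole array is seen, and it is a uniform balanced array. At $i\ne i^*$ there are two cases.
\begin{itemize}
\item If $A\not\subseteq E$, an honest user holds one of the bits for $(i,E)$. The coalition's bits are therefore uniform.
\item If $A\subseteq E$, the coalition holds all these bits. Their parity $\phi_E(i)$ is determined by $r_C$, because $E^c\subseteq C$.
\end{itemize}
So the law of the visible parity bits depends only on \eqref{eq:data}.

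Now condition on the entire parity table. The entries of the share table are then independent. The entry $(i^*,p^*)$ is seen in full and is a $d$-sharing of $g_d(\lambda)$. In any other entry $(i,p)$, the coalition holds exactly the shares outside
\[
G=D(i,p)\cup A=\{k\in C:p_k\ne P_k(i)\}\cup A .
\]
This set is determined by the coalition's own parity bits.
\begin{itemize}
\item If $|G|\ge d$, these shares are uniform by \eqref{eq:hide}.
\item If $|G|\le d-1$, let $B$ be the lexicographically first set of size $d-1$ that contains $G$. By \eqref{eq:common}, the shared value is $v_B(i)$. It is determined by $r_C$, because $B^c\subseteq C$.
\end{itemize}
Thus the conditional law of the visible shares depends only on \eqref{eq:data} and on the visible parity bits. This proves the claim for layer $d$.

Next, average over $r$. The pads $r_C$ are uniform, $x_C^*=\lambda_C\oplus r_C$, and $x_A^*$ is uniform and independent of $r_C$. Hence the law of $(X,Z_C)$ given $\lambda$ depends only on $(\lambda_C,g(\lambda))$.

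Finally, fix only $W=w$ and average over the strings $\mu_{k,B}$. If $A\subseteq B$, then $q_B$ is a function of $(\lambda_C,f(w))$. Otherwise $q_B$ contains an honest string $\mu_{k,B}$ that appears nowhere else in $(\lambda_C,g(\lambda))$, so it is uniform and independent of the rest. The remaining parts of $g$ are functions of $f(w)$. So the law of $(\lambda_C,g(\lambda))$ depends only on $(w_C,f(w))$. This gives (S) and completes the proof of Theorem~\ref{thm:main}(a).

\section{Converse}\label{sec:converse}
For a nonempty $A\subset[K]$, let $c(A)=H(X\mid U_{A^c})$. Let $c_m$ be the average of $c(A)/m$ over all sets $A$ of size $m$. Given $U_{A^c}$ and the past, the bits sent from outside $A$ are deterministic. Hence
\begin{equation}\label{eq:cm}
c(A)\le|A|L_X,\qquad c_m\le L_X .
\end{equation}

Let $\V_k(s)$ be the set of inputs with which User $k$, holding $Z_k$, would have sent each of its bits in $X^s$ in response to the preceding bits. This set is determined by $(Z_k,X^s)$ and contains $W_k$. It can only shrink, and only in slots of User $k$. We use the standard rectangle property~\cite{kn}: for fixed keys, the inputs that produce $X^s$ are exactly those in $\prod_k\V_k(s)$. Consequently,
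\begin{equation}\label{eq:rect}
\text{given $(Z,X^s)$, $W$ is uniform on }\textstyle\prod_k\V_k(s).
\end{equation}

\subsection{Two Hard Functions}
Throughout, $L$ is large enough for the definitions to make sense, and outputs are padded with zeros to $NL$ bits.

\emph{The leave-one-out sum, for $N\le h-1$.} Let $a=\lceil\log K\rceil$. Write $W_k=(t_k,V_k)$ with $t_k\in\mathbb Z_{2^a}$ and $V_k\in\FF_{2^{L-a}}$. Let $J\in\{1,\dots,2^a\}$ be congruent to $\sum_kt_k$ modulo $2^a$. With distinct $\alpha_k\in\FF_{2^{L-a}}$, put
\begin{equation}\label{eq:loo}
F=\sum_{k\in[K]\setminus\{J\}}(1,\alpha_k,\dots,\alpha_k^{N-1})\,V_k .
\end{equation}
For $N=1$ this is the sum with at most one term omitted.

For any coalition $C$, at least $h-1\ge N$ honest terms appear in \eqref{eq:loo}. So $F$ is uniform given $W_C$ and all the $t_k$. Also, $J$ is uniform and independent of $W_C$. Thus $J$ is independent of $(W_C,F)$, and (S) gives
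\begin{equation}\label{eq:J}
J\text{ is independent of }(X,U_C,F).
\end{equation}

This function shows why several rounds must be allowed. After one simultaneous round, User $k$ could decode again with a different $V_k$. The output stays the same exactly when $J=k$, which contradicts \eqref{eq:J}. This is the residual-function attack of~\cite{hlp}.

\emph{The gated symmetric function, for any $N$.} Identify $\{0,1\}^L$ linearly with $\FF_{2^L}$, and let $e_j$ be the $j$-th elementary symmetric polynomial. Let $b=\lceil\sqrt L\,\rceil$. Call $w$ \emph{void} if the first $b$ bits of $e_2(w)$ are zero. Put
\begin{equation}\label{eq:gated}
f(w)=\begin{cases}0,&w\text{ void},\\ (e_1(w),\dots,e_\nu(w)),&\text{otherwise}.\end{cases}
\end{equation}
Void inputs are rare. Their role is to prevent a coalition from learning much before its own members have almost completely sent their inputs.

\subsection{Lemmas}
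The first lemma shows that, for the leave-one-out sum, the honest users pay separately for their inputs and for the output.

\begin{lemma}\label{lem:loo}
For the function \eqref{eq:loo} and $|A|=h$,
\[
c(A)\ge(h+N)(L-a).
\]
\end{lemma}
\begin{IEEEproof}
Let $C=A^c$ and $k\in A$. Put $\Omega_k=(Z,W_{-k},t_k)$, which determines $J$ and $U_C$. Let $s$ be a slot of User $k$. By \eqref{eq:rect}, the conditional law of $M_s$ given $(X^{s-1},\Omega_k)$ depends only on $(X^{s-1},Z_k,t_k)$. By \eqref{eq:J} for the coalition $\{k\}$, this triple is independent of $J$. Hence
\[
\gamma_s=H(M_s\mid X^{s-1},\Omega_k,J=j)
\]
does not depend on $j$.

Take $j\ne k$. Then $(X,\Omega_k)$ determines $F$, and hence $V_k$. Summing over the slots of User $k$ gives
\[
\textstyle\sum_s\gamma_s=H(X\mid\Omega_k,J=j)\ge L-a .
\]
Now take $j=k$. Then $F$ is determined by $\Omega_k$. By \eqref{eq:J},
\begin{align*}
&H(M_s\mid X^{s-1},U_C,F)\\
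&\qquad=H(M_s\mid X^{s-1},U_C,F,J=k)\ge\gamma_s .
\end{align*}
Summing over all slots of $A$ yields $H(X\mid U_C,F)\ge h(L-a)$. By \eqref{eq:rec}, $c(A)=H(F\mid U_C)+H(X\mid U_C,F)$, and the first term equals $N(L-a)$.
\end{IEEEproof}

For a symmetric $f$, let $\Phi_m=H(F\mid W_{A^c})$, where $|A|=m$. The next lemma compares honest sets of different sizes. It strengthens, for symmetric functions, an averaging inequality for interactive communication due to Csisz\'ar and Narayan~\cite{cn}.

\begin{lemma}\label{lem:sym}
Let $f$ be symmetric. Then $c_1\ge\Phi_1$, and for $1\le l<m$ with $h\le m\le K-1$,
\[
c_m\ge c_l+(\Phi_m-\Phi_l)/m .
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:rec}. For the second, fix $A$ of size $m$, so that $C=A^c$ is a coalition. By (S) and the symmetry of $f$, the joint law of $(W_A,X,U_C)$ is unchanged when the entries of $W_A$ are permuted. So
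\[
\eta_s=H(M_s\mid X^{s-1},U_C,W_{A\setminus B})
\]
is the same for all $B\subset A$ of size $l$.

The quantity $H(M_s\mid X^{s-1},U_{B^c})$ is at most $\eta_s$. It vanishes unless the owner of slot $s$ lies in $B$, which happens for at most a fraction $l/m$ of the sets $B$. Hence the average of $c(B)/l$ over these sets is at most $\frac1m\sum_s\eta_s$. Moreover, by \eqref{eq:rec},
\begin{align*}
\textstyle\sum_s\eta_s&=c(A)-I(X;W_{A\setminus B}\mid U_C)\\
&\le c(A)-I(F;W_{A\setminus B}\mid U_C)\\
&=c(A)-(\Phi_m-\Phi_l).
\end{align*}
Averaging over $A$ finishes the proof.
\end{IEEEproof}

The remaining lemmas concern the function \eqref{eq:gated} and schemes with $L_X=O(L)$, so that $n=O(L)$.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(i)] If at least two inputs are independent and uniform and the others are fixed, the probability of a void input lies in $[2^{-b-1},2^{-b+1}]$.
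\item[(ii)] For a fixed nonempty $\V\subseteq\FF_{2^L}$, the probability that no $v\in\V$ makes $(v,W_{-k})$ void is at most $2^{b+1}/|\V|$.
\item[(iii)] $\Phi_m=\min\{m,\nu\}L-o(L)$ for $1\le m\le K-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $e_2(w)=w_ke_1(w_{-k})+e_2(w_{-k})$. In (i), let $W_k$ be one of the uniform inputs. The coefficient $e_1(W_{-k})$ vanishes with probability $2^{-L}$. Otherwise $e_2(W)$ is uniform. This gives (i).

Next, note that $\sum_je_j(w)z^j=\prod_k(1+w_kz)$ and that each factor is an invertible power series. So if all but $j$ of the arguments are known, then $e_1,\dots,e_j$ determine the other $j$ arguments up to order.

In particular, $(\alpha,\beta)=(e_1(W_{-k}),e_2(W_{-k}))$ takes each value with probability at most $2\cdot2^{-2L}$. If $(\alpha,\beta)$ were exactly uniform, the elements $v\alpha+\beta$, $v\in\V$, would be uniform and pairwise independent. Chebyshev's inequality would then bound the probability in (ii) by $2^b/|\V|$. The true probability is at most twice this.

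For (iii), let $j=\min\{m,\nu\}$. Clearly $\Phi_m\le jL$. By the observation above, the entropy of $(e_1(W),\dots,e_\nu(W))$ given $K-m$ inputs is at least $jL-\log j!$. This vector differs from $F$ with probability $o(1)$, so Fano's inequality gives (iii).
\end{IEEEproof}

Call User $k$ \emph{undecided} at time $s$ if $|\V_k(s)|\ge2^{3b}$. For large $L$, every user is undecided at time $0$. Call User $k$ \emph{covered} at time $s$ if $(v,W_{-k})$ is void for some $v\in\V_k(s)$.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(i)] Let $C$ be a coalition with honest set $A$, and let $k\in C$. Fix a value of $(U_C,X^s)$ of positive probability, with inputs $w_C$. If $(v,w_{C\setminus\{k\}},w_A)$ is void for some $v\in\V_k(s)$, then
\[
\Pr(W_A=w_A\mid U_C,X^s)\le2^{b+1}2^{-|A|L}.
\]
\item[(ii)] Let $\mathcal G$ be the event that $F\ne0$ and that, at all times, every undecided user is covered. Then $\Pr(\mathcal G)=1-o(1)$.
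\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $z_C$ and $\pi$ be the fixed values of $Z_C$ and $X^s$. Consider
\[
\Pr\big(Z_C=z_C,\ X^s=\pi\mid W=(w'_C,w'_A)\big)
\]
for $w'_C\in\prod_{j\in C}\V_j(s)$. This is the probability that $Z_C=z_C$ and that each honest user responds as in $\pi$. It therefore does not depend on $w'_C$; call it $\rho(w'_A)$. The posterior law of $W_A$ is proportional to $\rho$.

Apply (S) with $w'_C=(v,w_{C\setminus\{k\}})$. It shows that $\rho$ is constant on the set of $w'_A$ that make $(w'_C,w'_A)$ void. This set contains $w_A$. By Lemma~\ref{lem:alg}(i) it has at least $2^{|A|L-b-1}$ elements, and the bound follows.

(ii) Fix $k$. We bound the probability that $s$ is the first time at which User $k$ is undecided but not covered. For $s=0$ it is at most $2^{b+1-3b}$, by Lemma~\ref{lem:alg}(ii).

For $s\ge1$, the user must have been covered at time $s-1$. Condition on $(U_k,X^{s-1})$, which determines both $\V_k(s-1)$ and $\V_k(s)$. By (i) with $C=\{k\}$, each value of $W_{-k}$ for which the user is covered at time $s-1$ has at most $2^{b+1}$ times its uniform probability. If $|\V_k(s)|\ge2^{3b}$, the values for which it is not covered at time $s$ have uniform probability at most $2^{b+1-3b}$. So the probability in question is at most $2^{2-b}$.

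Summing over $k$ and $s$ gives $K(n+1)2^{2-b}=o(1)$. Finally, $\Pr(F=0)\le2^{1-b}+2^{-L}=o(1)$.
\end{IEEEproof}

The last lemma stops the protocol just before the last member of a coalition ceases to be undecided. At that moment the coalition knows almost nothing, although on average only a fraction $1/(T+2)$ of the honest users are still undecided.

\begin{lemma}\label{lem:stop}
$\ c_h\ge L+\Phi_h/h-L/(T+2)-o(L)$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma_k\in\{0,\dots,n\}$ be the last time at which User $k$ is undecided. On $\mathcal G$ we have $\sigma_k<n$. Otherwise some void input $(v,W_{-k})$ would produce the same transcript with the same keys, and the other users would decode $F=0$. So on $\mathcal G$, User $k$ owns slot $\sigma_k+1$, and the times $\sigma_1,\dots,\sigma_K$ are distinct.

Fix $A$ of size $h$. Let $C=A^c$, $\sigma=\max_{k\in C}\sigma_k$ and $\Pi=(\sigma,X^\sigma)$. Both $\Pi$ and $F$ are functions of $(X,U_C)$. Hence
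\begin{align}
c(A)&=H(X\mid Z,W_C)+I(X;Z_A\mid U_C)\notag\\
&\ge H(X\mid Z,W_C)+I(F;Z_A\mid\Pi,U_C)\notag\\
&=H(X\mid Z,W_C)+H(F\mid\Pi,U_C)\notag\\
&\qquad-H(F\mid\Pi,Z,W_C).\label{eq:three}
\end{align}
We estimate the three terms.

\emph{First term.} The transcript is a function of $(Z,W)$, and on $\mathcal G$ no user is undecided at time $n$. By \eqref{eq:rect},
\[
H(X\mid Z,W_C)=hL-\sum_{j\in A}\EE\log|\V_j(n)|=hL-o(L).
\]

\emph{Second term.} Put
\begin{align*}
Q_s(w_A)&=\Pr(W_A=w_A\mid U_C,X^s),\\
\theta_s&=\Pr(\sigma=s\mid U_C,X^s).
\end{align*}
On the event $\sigma=s$, we have $\Pr(W_A=w_A\mid U_C,\Pi)\le Q_s(w_A)/\theta_s$. Therefore
\[
I(W_A;\Pi\mid U_C)\le\EE\log\big(2^{hL}Q_\sigma(W_A)\big)+\EE\log\frac1{\theta_\sigma}.
\]
On $\mathcal G$, some member of $C$ is covered at time $\sigma$. By Lemma~\ref{lem:cover}(i), the first expectation is thus at most $b+1+hL\Pr(\mathcal G^c)$. Since $\EE[1/\theta_\sigma]=\sum_s\Pr(\theta_s>0)\le n+1$, the second is at most $\log(n+1)$. Both bounds are $o(L)$, so
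\[
H(F\mid\Pi,U_C)\ge\Phi_h-I(W_A;\Pi\mid U_C)\ge\Phi_h-o(L).
\]

\emph{Third term.} The set $\V_j(\sigma)$ contains $W_j$ and is determined by $(\Pi,Z)$. Let $\Delta_A$ be the number of $j\in A$ with $\sigma_j\ge\sigma$. Then
\begin{align*}
H(F\mid\Pi,Z,W_C)&\le\sum_{j\in A}\EE\log|\V_j(\sigma)|\\
&\le3bh+L\,\EE\Delta_A .
\end{align*}
Fix an outcome in $\mathcal G$. Choose $A$ uniformly, and then $j\in A$ uniformly. Given the set $C\cup\{j\}$, the user $j$ is equally likely to be any of its $T+2$ members. So $\sigma_j\ge\sigma$ with probability $1/(T+2)$. The average of $\EE\Delta_A$ over $A$ is therefore at most $h/(T+2)+o(1)$.

Insert the three estimates into \eqref{eq:three}, average over $A$, and divide by $h$.
\end{IEEEproof}

\subsection{Lower Bounds on Communication and Key Rates}
\subsubsection{Proof of Theorem~\ref{thm:main}(b)}
Let $N\le h-1$. By Lemma~\ref{lem:loo} and \eqref{eq:cm}, the function \eqref{eq:loo} needs
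\[
L_X\ge(1+N/h)\big(L-\lceil\log K\rceil\big).
\]
Hence $R_N^*\ge1+N/h=\bar R_N$, which matches part (a).

\subsubsection{Proof of Theorem~\ref{thm:main}(c)}
Take the function \eqref{eq:gated} and any schemes with $L_X=O(L)$. By part (a), optimal schemes have this property. Lemma~\ref{lem:sym} with $(m,l)=(h,1)$ and Lemma~\ref{lem:alg}(iii) give
\[
c_h\ge L+\Phi_h/h-L/h-o(L).
\]
Taking the better of this bound and Lemma~\ref{lem:stop}, we get
\[
c_h\ge L+\Phi_h/h-\delta L-o(L).
\]
Now apply Lemma~\ref{lem:sym} with $l=m-1$ for $m=h+1,\dots,K-1$, and then Lemma~\ref{lem:alg}(iii):
\begin{align}
c_{K-1}&\ge(1-\delta)L+\frac{\Phi_h}h+\!\sum_{m=h+1}^{K-1}\!\frac{\Phi_m-\Phi_{m-1}}m-o(L)\notag\\
&=(\bar R_N-\delta)L-o(L).\label{eq:final}
\end{align}
By \eqref{eq:cm}, $R_N^*\ge\bar R_N-\delta$.

\subsubsection{Proof of Corollary~\ref{cor:key}}
Use the same function, and choose $A$ of size $K-1$ with $c(A)\ge(K-1)c_{K-1}$. Let $C=A^c$. By \eqref{eq:rec} and \eqref{eq:sec}, $I(X;W_A\mid U_C)=\Phi_{K-1}$. Since $X$ is a function of $(W,Z_\Sigma)$,
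\begin{align*}
H(Z_\Sigma)&\ge H(X\mid W,Z_C)=c(A)-\Phi_{K-1}\\
&\ge(K-1)(c_{K-1}-L).
\end{align*}
For $T=K-3$ and $N=K-1$ we have $\delta=1/(K-1)$ and $\bar R_N\ge\ln K+\frac12$. The corollary now follows from \eqref{eq:final}.

\section{Conclusion}
With a dealer, unrestricted keys and several rounds, every function of $K$ long inputs can be computed with perfect security at a per-user broadcast rate below $2+\ln K$, for any $T\le K-3$. We found the worst-case rate exactly for $N\le K-T-2$ and to within $2/(K+1)$ otherwise. Unlike the rate for the sum, it depends on the collusion threshold.

Three questions remain. The first is to close the gap for $N\ge K-T-1$. The second is whether Lemma~\ref{lem:stop}, whose proof uses perfect security on rare inputs, has an analogue under vanishing leakage. The third is whether a logarithmic rate is possible with keys of polynomial length when $f$ has a small circuit.

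\end{document}
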